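# Sharp Conditions for Convergent Direction Finding in Nondifferentiable Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the relative upper-semi-continuity hypothesis in the two algorithm models of Polak and Mayne can be weakened when the problem functions are finite maxima of composite pieces. Suppose that at most $N$ pieces violate the hypothesis and that their outer functions are Clarke regular. It is shown that both models remain convergent if the direction finding sets of these pieces contain, in the limit, the generalized gradient contracted about one of its points by the factor $N(1-\beta)/(\beta+N(1-\beta))$, where $\beta$ is the Armijo backtracking factor. Examples show that no smaller factor suffices. For an unrestricted number of pieces, we give a necessary and sufficient condition for convergence, valid for all locally Lipschitz outer functions. For regular outer functions of finitely many variables, it is exactly the hypothesis of Polak and Mayne. Except when $N=1$, the counterexamples use linear constraints or one auxiliary piecewise affine piece.

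## 1. Introduction

A descent method can jam: its step sizes can shrink so quickly that the iterates converge to a nonstationary point. The classical examples are due to Wolfe [W1, W2], and [A1] analyzes this failure for the gradient method with an inexact line search. The usual remedy is to compute the search direction from a superset of the generalized gradient. The superset may be formed from gradients in a ball [G1], from nearly active local maximizers [G2], or from nearly active eigenvectors [C2, P3].

In [P2], Polak and Mayne reduce the convergence of such methods to four properties of the supersets. The first three are mild. The fourth, which we call property (iv) as they do, requires that near any point the superset almost contain the *whole* generalized gradient at that point. Later frameworks include Burke's for convex composite problems [B2], the iteration functions of Pang, Han and Rangaraj [P1], whose existence is studied in [P4], and the descent-oriented subdifferentials of Li and Cui [L1]. These give sufficient conditions for convergence. We know of no converse to the convergence theorems in [P2], and of no version of them that lets the superset miss a fixed proportion of the generalized gradient.

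One might expect any such deficit to be fatal, since a badly scaled inner function magnifies it until the computed direction points uphill. It is shown in this paper that the outcome depends on how many functions have the deficit. We consider maxima of pieces $a(x)+\phi(g(x))$, with $a$ and $g$ smooth, whose supersets are obtained by the chain rule from a rule for $\phi$.

a) If at most $N$ pieces are deficient and their outer functions are regular, it is enough to cover the fraction

$$\mu_N \triangleq \frac{N(1-\beta)}{\beta+N(1-\beta)} \tag{1.1}$$

of the generalized gradient, whatever the scaling of the problem (Theorem 2.1). For a single piece this fraction is $1-\beta$.

b) For every $N$, every choice of the algorithm parameters and every smaller fraction, some rule covering that fraction jams (Theorem 2.2).

c) If the numbers of pieces and variables are unrestricted, the rules that never jam are characterized by a condition on difference quotients (Theorem 2.3). In particular, *every* rule for a convex function of finitely many variables that violates property (iv), even at one point, makes the constrained model jam on some strongly convex problem with linear constraints (Theorem 3.1).

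The sufficiency half of c) uses the idea, found in [P1], of majorizing difference quotients rather than Clarke's derivative. The main contributions are a), b) and the necessity half of c).

## 2. Unconstrained Optimization

Throughout, $\alpha,\beta,\nu\in(0,1)$ and $\delta,\varepsilon_0>0$ are arbitrary but fixed. We put $E_+\triangleq\{\varepsilon_0,\nu\varepsilon_0,\nu^2\varepsilon_0,\dots\}$ and $E\triangleq\{0\}\cup E_+$.

Let $\phi$ be locally Lipschitz on a Banach space $Z$. We write $\partial\phi(z)$ for its generalized gradient and $d_0\phi(z,\cdot)$ for the support function of that set. The function is *regular* if its one-sided directional derivative $d\phi(z,w)$ always exists and equals $d_0\phi(z,w)$. Continuous convex functions are regular. We use the calculus in [C1, Chapter 2], including Lebourg's mean value theorem.

**Definition 2.1:** A *rule* for $\phi$ is a family of convex, weak* compact sets $G_\varepsilon\phi(z)\subset Z^*$, $\varepsilon\in E$, $z\in Z$, with support functions $d_\varepsilon\phi(z,\cdot)$, such that

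(a) $\partial\phi(z)=G_0\phi(z)\subset G_\varepsilon\phi(z)$;

(b) near every $\hat z$ the sets are bounded uniformly in $\varepsilon$, and $\limsup_{(\varepsilon,z)\to(0,\hat z)}d_\varepsilon\phi(z,w)\le d_0\phi(\hat z,w)$ for all $w$.

A rule is *nested* if its sets increase with $\varepsilon$. ∎

In finite dimensions, nested rules are the closed-valued families with properties (i)–(iii) of [P2, Definition 2.1], restricted to $\varepsilon\in E$. We put

$$\underline d_\varepsilon\phi(\hat z,w)\triangleq\liminf_{z\to\hat z}d_\varepsilon\phi(z,w),$$

where $z=\hat z$ is allowed.

**Definition 2.2:** A rule *covers the fraction* $\mu\in(0,1]$ if for every $\hat z$ there is a $y\in\partial\phi(\hat z)$ such that

$$\underline d_\varepsilon\phi(\hat z,w)\ge\mu\, d_0\phi(\hat z,w)+(1-\mu)\langle y,w\rangle\quad\text{for all }w\in Z,\ \varepsilon\in E_+. \tag{2.1}$$

It is *full* if it covers the fraction 1. ∎

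The right side of (2.1) is the support function of $\partial\phi(\hat z)$ contracted about $y$ by the factor $\mu$. A rule that covers $\mu$ covers every smaller fraction.

Property (iv) says that, given $\hat z$, $\varepsilon\in E_+$ and $\eta>0$, the set $\partial\phi(z')$ lies within $\eta$ of $G_\varepsilon\phi(z'')$ for all $z',z''$ near $\hat z$. In finite dimensions it is equivalent to fullness. Indeed, upper-semi-continuity of $\partial\phi$ allows us to take $z'=\hat z$, and the limit inequality (2.1) is uniform on the unit sphere because the support functions are equi-Lipschitz.

A *piece* is a function $F(x)=a(x)+\phi(g(x))$ on $\mathbb R^n$, with $a$ and $g$ continuously differentiable, together with a rule for the *outer function* $\phi$. We define

$$G_\varepsilon F(x)\triangleq\nabla a(x)+g'(x)^*G_\varepsilon\phi(g(x)),$$

and denote the support function of this set by $d_\varepsilon F(x,\cdot)$. Two kinds of pieces will be called *standard*: smooth functions with their gradients, and locally Lipschitz functions on $\mathbb R^n$ with the bundles

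$$\partial_\varepsilon F(x)\triangleq\operatorname{co}\bigcup_{\|x'-x\|\le\varepsilon}\partial F(x').$$

Both kinds have full rules.

In this section we minimize a maximum $f$ of finitely many pieces. A piece is *$\varepsilon$-active* at $x$ if $F(x)\ge f(x)-\varepsilon$, and $G_\varepsilon f(x)$ is the convex hull of the sets $G_\varepsilon F(x)$ of the $\varepsilon$-active pieces. We call $x$ *stationary* if $0\in G_0f(x)$. One always has $\partial f\subset G_0f$. Equality holds when the outer functions are regular, and it is assumed in [P2]. Let $-h_\varepsilon(x)$ be the point of least norm in $G_\varepsilon f(x)$, and let

$$\varepsilon(x)\triangleq\max\{\varepsilon\in E\mid\|h_\varepsilon(x)\|^2\ge\delta\varepsilon\}.$$

**Algorithm Model 2.1** [P2].

*Data:* $x_0\in\mathbb R^n$; $i=0$.

*Step 1:* If $\varepsilon(x_i)=0$, stop. Otherwise put $h_i=h_{\varepsilon(x_i)}(x_i)$ and $D_i=\delta\varepsilon(x_i)$.

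*Step 2:* Let $\lambda_i$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $f(x_i+th_i)-f(x_i)\le-\alpha D_it$.

*Step 3:* Put $x_{i+1}=x_i+\lambda_ih_i$, increase $i$, and return to Step 1. ∎

The least norm property gives

$$d_{\varepsilon(x_i)}F(x_i,h_i)\le-D_i\quad\text{for every }\varepsilon(x_i)\text{-active piece }F. \tag{2.2}$$

Together with Definition 2.1(a), this shows that Step 2 terminates. The model is *convergent* on a problem if, from every starting point, it stops only at stationary points and has only stationary accumulation points. It *jams* if, from some starting point, its iterates converge to a nonstationary point.

**Proposition 2.1:** Near a nonstationary point $\hat x$, the values $\varepsilon(x)$ are bounded away from zero and the search directions are bounded. If $\hat x$ is an accumulation point of the iterates, then $x_i\to\hat x$ and $\sum\lambda_i<\infty$. Thus the model is convergent if and only if it does not jam.

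**Proof:** By separation, there are a unit vector $v$ and $c>0$ such that $d_0F(\hat x,v)\le-2c$ for all pieces active at $\hat x$. For $(\varepsilon,x)$ near $(0,\hat x)$, only these pieces are $\varepsilon$-active, and $d_\varepsilon F(x,v)\le-c$. Hence $\|h_\varepsilon(x)\|\ge c$. On some ball $B(\hat x,\rho)$ we therefore have $\delta\varepsilon(x)\ge\underline D>0$, and the directions have norm at most some $b$.

A step from this ball decreases $f$ by at least $\alpha\underline D\lambda_i\ge\alpha\underline D\|x_{i+1}-x_i\|/b$. It therefore does not increase

$$\|x_i-\hat x\|+b\,[f(x_i)-f(\hat x)]/(\alpha\underline D).$$

Since $f(x_i)\searrow f(\hat x)$, this quantity bounds $\|x_i-\hat x\|$ and tends to zero along a subsequence. Hence it tends to zero. Summing the decreases gives $\sum\lambda_i<\infty$. ∎

**Theorem 2.1:** Let $N\ge1$. Suppose that all pieces have full rules, except for at most $N$ pieces whose outer functions are regular and whose rules cover the fraction $\mu_N$. Then Algorithm Model 2.1 is convergent.

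**Proof:** Suppose that the model jams at $\hat x$. We shall estimate $f(x_k)-f(\hat x)$ in two incompatible ways. Put

$$t_i=\lambda_i/\beta,\qquad \Lambda_k=\sum_{i\ge k}\lambda_i,\qquad s_i(F)=d_0F(\hat x,h_i),\qquad r_i(F)=\max\{0,s_i(F)+D_i\}.$$

Lebourg's theorem and the upper-semi-continuity of $\partial F$ give, uniformly for $0\le t'\le t\le t_i$,

$$F(x_i+th_i)-F(x_i+t'h_i)\le(t-t')[s_i(F)+o(1)]. \tag{2.3}$$

For large $i$ the step $t_i$ is rejected, so we can choose a piece $F_i$ with

$$F_i(x_i+t_ih_i)>f(x_i)-\alpha D_it_i. \tag{2.4}$$

By (2.3), $s_i(F_i)\ge-\alpha D_i-o(1)$. Let $\mathcal B$ be the set of pieces chosen infinitely often. By (2.4), they are all active at $\hat x$.

Consider any piece $F$ that is active at $\hat x$ and whose rule covers $\mu$. Take $y$ from (2.1) at $\hat z=g(\hat x)$, and put $\xi=\nabla a(\hat x)+g'(\hat x)^*y$. Then

$$\mu s_i(F)+(1-\mu)\langle\xi,h_i\rangle\le-D_i+o(1). \tag{2.5}$$

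It suffices to check this on subsequences along which $\varepsilon(x_i)$ is constant and $h_i$ converges, and there it follows from (2.1) and (2.2). For $\mu=1$, (2.5) shows that $F\notin\mathcal B$. Thus $\mathcal B$ has at most $N$ members, all with regular outer functions.

Now let $\mu<1$ and let the outer function of $F$ be regular. Rearranging (2.5) when $r_i(F)>0$, and using $\langle\xi,h_i\rangle\le s_i(F)$ in (2.5) when $r_i(F)=0$, we obtain

$$-\langle\xi,h_i\rangle\ge D_i+\frac{\mu}{1-\mu}r_i(F)-o(1).$$

By regularity, $dF(\hat x,v)\ge\langle\xi,v\rangle$ for all $v$. Since $F$ is locally Lipschitz on $\mathbb R^n$, it follows that $F(x)-F(\hat x)\ge\langle\xi,x-\hat x\rangle-o(\|x-\hat x\|)$. As $x_k-\hat x=-\sum_{i\ge k}\lambda_ih_i$, we get

$$F(x_k)-F(\hat x)\ge\sum_{i\ge k}\lambda_i\Big[D_i+\frac{\mu}{1-\mu}r_i(F)\Big]-o(\Lambda_k). \tag{2.6}$$

We average (2.6) over $F\in\mathcal B$, with $\mu=\mu_N$. Since $\mu_N/(1-\mu_N)=N(1-\beta)/\beta$,

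$$f(x_k)-f(\hat x)\ge\sum_{i\ge k}\lambda_i\Big[D_i+\frac{1-\beta}{\beta}r_i(F_i)\Big]-o(\Lambda_k). \tag{2.7}$$

On the other hand, $f(x_{i+1})\ge F_i(x_{i+1})$ and $s_i\le r_i-D_i$. Hence (2.4), and (2.3) with $t'=\lambda_i$ and $t=t_i$, give

$$f(x_i)-f(x_{i+1})\le\lambda_i\Big[D_i-\frac{1-\alpha}{\beta}D_i+\frac{1-\beta}{\beta}r_i(F_i)+o(1)\Big].$$

Summing over $i\ge k$ and comparing with (2.7), we find that $\sum_{i\ge k}\lambda_iD_i\le o(\Lambda_k)$. This is impossible, because $D_i\ge\underline D$ for large $i$. ∎

The fraction $\mu_N$ cannot be lowered.

**Theorem 2.2:** Let $N\ge1$ and $0<\mu<\mu_N$. There is a nested rule for $\phi(z)=\max\{0,z\}$ that covers $\mu$, and a problem with $N$ pieces using this rule, on which Algorithm Model 2.1 jams. These pieces have affine $a$ and $g$. If $N=1$, then $n=2$ and there are no other pieces. If $N\ge2$, there is one further piece, which is standard and piecewise affine.

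The proof for $N\ge2$ needs a device for making the model follow a prescribed path. We establish it first, in a form that also serves for Theorem 2.3.

Fix $\varepsilon\in E_+$, put $D=\delta\varepsilon$, and let $q\le1/5$ be a power of $\beta$. Let $P\ge2$ be an integer, and let $\omega_0,\omega_1,\dots$ be any sequence in a finite set $T$. For $k=jP+p$, with $0\le p<P$, define

$$\lambda_k=q^j,\qquad\tau_k=D\lambda_k,\qquad\sigma_k=(p,\omega_j)\in\Sigma\triangleq\{0,\dots,P-1\}\times T.$$

Let $\mathbb R^n$ have an orthonormal basis consisting of $e_0$ and the $e_\sigma$, $\sigma\in\Sigma$, with coordinates $x^0$ and $x^\sigma$. The prescribed path is

$$h_k=\sqrt D\,e_{\sigma_k},\qquad x_k=-\sum_{i\ge k}\lambda_ih_i. \tag{2.8}$$

Note that $\|x_k\|=O(\lambda_k)$.

A real sequence $c_k\to0$, defined for large $k$, is *admissible* if $(c_{k+1}-c_k)/\lambda_k$ depends only on $\sigma_k$. Assigning this quotient as the value at $h_k$ gives a linear function $c(\cdot)$ with $c(e_0)=0$ and $c(x_k)=c_k$. We use the same letter for the sequence and the function.

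**Fact 2.1:** There are vectors $n_\sigma=v_\sigma-e_\sigma$, $\sigma\in\Sigma$, and a constant $c_0>0$ with the following properties. The coordinates $0$ and $\sigma$ of $v_\sigma$ vanish, and its other coordinates are at least $1/(4P)$. Moreover, $\langle n_\sigma,x_k\rangle\ge c_0\lambda_k$ if $\sigma=\sigma_k$, and $\langle n_\sigma,x_k\rangle<0$ otherwise.

**Proof:** Write $y=-x/\sqrt D$ and $y^{(-1,\omega)}=0$. For $\sigma=(p',\omega)$, consider the linear function

$$\big[y^{(p',\omega)}-y^{(p'-1,\omega)}\big]-\Big[\frac14\sum_{\omega'\in T}y^{(P-1,\omega')}+\frac1{4P}\sum_{\sigma'\in\Sigma}y^{\sigma'}\Big]. \tag{2.9}$$

At $x_k$, with $k=jP+p$, the quotient $y^{(p',\omega)}/\lambda_k$ equals $1+\vartheta_\omega$ if $\omega=\omega_j$ and $p'\ge p$, and equals $\vartheta_\omega$ otherwise. Here $\vartheta_\omega\ge0$ and $\sum_\omega\vartheta_\omega=q/(1-q)$.

Hence the first bracket is at least $\lambda_k$ if $\sigma=\sigma_k$, and at most $q\lambda_k/(1-q)$ otherwise. The second bracket lies between $\lambda_k/(4(1-q))$ and $5\lambda_k/8$. So (2.9) is at least $3\lambda_k/8$ if $\sigma=\sigma_k$, and is negative otherwise.

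In (2.9), the coefficient of $y^\sigma$ lies in $[1/2,1]$, and that of every other $y^{\sigma'}$ is at most $-1/(4P)$. A positive multiple of (2.9) is therefore of the form $\langle n_\sigma,x\rangle$. ∎

**Lemma 2.1:** Let $f^0$ be a maximum of pieces, with $f^0(0)=0$ and $\langle\xi,e_0\rangle=1$ for all $\xi\in G_0f^0(0)$. Suppose that for all large $k$,

(S1) $d_\varepsilon F(x_k,h_k)\le-D$ for every piece $F$;

(S2) $f^0(x_{k+1})-f^0(x_k)\le-\alpha\tau_k$;

(S3) $f^0(x_k+th_k)>f^0(x_k)$ for all $t\in[\lambda_k/\beta,1]$.

Then there is a standard, piecewise affine piece $H$ such that Algorithm Model 2.1 jams at $0$ on $f=\max\{f^0,H\}$.

**Proof:** Put $c=e_0-\sqrt D\sum_\sigma e_\sigma$, $\xi_\sigma=-\sqrt D\,e_\sigma-c$ and $\bar n_\sigma=n_\sigma/\|n_\sigma\|$. Define

$$H(x)=\langle c,x\rangle-\frac\varepsilon2+\sum_\sigma\max\Big\{0,\min\big\{\langle\xi_\sigma,x-\varepsilon\bar n_\sigma\rangle,\ \langle\bar n_\sigma-\xi_\sigma,x-\varepsilon\bar n_\sigma\rangle\big\}\Big\}.$$

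The two arguments of the minimum add up to $\langle\bar n_\sigma,x\rangle-\varepsilon$. Hence the term with index $\sigma$ vanishes wherever $\langle\bar n_\sigma,x\rangle\le\varepsilon$. Near $0$ we thus have $f=f^0$, and $H$ is $\varepsilon$-active but not active. In particular, $0$ is not stationary.

Let $k$ be large and $\sigma=\sigma_k$. By Fact 2.1, all other terms vanish on a neighborhood of the closed ball $B(x_k,\varepsilon)$. Therefore

$$\partial_\varepsilon H(x_k)\subset\operatorname{co}\{c,\ c+\xi_\sigma,\ c+\bar n_\sigma-\xi_\sigma\}.$$

Each of these three vectors has inner product at most $-D$ with $h_k$. Fact 2.1 also gives

$$\|x_k-\varepsilon\bar n_\sigma\|^2=\varepsilon^2-2\varepsilon\langle\bar n_\sigma,x_k\rangle+O(\lambda_k^2)<\varepsilon^2.$$

The vectors $\xi_\sigma$ and $\bar n_\sigma$ are linearly independent, as their coordinates along $e_0$ show. So the gradient $c+\xi_\sigma=-h_k$ occurs arbitrarily near $\varepsilon\bar n_\sigma$, and $-h_k\in\partial_\varepsilon H(x_k)$.

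Together with (S1), this shows that $h_\varepsilon(x_k)=h_k$. For $\varepsilon'>\varepsilon$ we still have $-h_k\in G_{\varepsilon'}f(x_k)$, while $\|h_k\|^2=\delta\varepsilon<\delta\varepsilon'$. Thus $\varepsilon(x_k)=\varepsilon$. By (S2), (S3) and $f\ge f^0$, the step size is $\lambda_k$. Started at $x_k$ with $k$ large, the model therefore follows (2.8). ∎

**Proof of Theorem 2.2:** Let $G_\varepsilon\phi(z)$ be $\partial_\varepsilon\phi(z)$ for $z\ge0$, and $\partial_\varepsilon\phi(z)\cap[0,\mu]$ for $z<0$. This is a nested rule. It covers $\mu$, with $y=0$ at $\hat z=0$. Take $\varepsilon=\varepsilon_0$ and $D=\delta\varepsilon_0$.

*Case 1:* $N=1$, so that $\mu<1-\beta$. Choose a power $q$ of $\beta$ so small that $(1-\mu)((1-q)/\beta-1)>\mu$. On $\mathbb R^2$, with $A>0$, put

$$g(x)=Ax^1+x^2,\qquad f(x)=-\sqrt D\,x^1-\mu g(x)+\max\{0,g(x)\}.$$

Let $h=(\sqrt D,0)$ and $x_k=-q^kh/(1-q)$. For large $k$,

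$$G_{\varepsilon_0}f(x_k)=\{-h-s(A,1)\mid0\le s\le\mu\}.$$

Hence $\varepsilon(x_k)=\varepsilon_0$ and the search direction is $h$. Along this direction,

$$f(uh)=\begin{cases}-(\mu A\sqrt D+D)\,u,&u\le0,\\ ((1-\mu)A\sqrt D-D)\,u,&u\ge0.\end{cases}$$

The step $q^k$ leads to $x_{k+1}$ and is accepted. A step $t\ge q^k/\beta$ leads to $uh$ with $u\ge q^k(1/\beta-1/(1-q))$. By the choice of $q$, it increases $f$ when $A$ is large. Thus the iterates converge to $0$. This point is not stationary, because no vector $-h+s(A,1)$ vanishes.

*Case 2:* $N\ge2$. We use (2.8) with $T$ a singleton and $P$ a multiple of $N$. Put $\varrho=q^{1/P}$ and $X=(1/\mu-1)(1-\varrho^N)$. The inequality $\mu<\mu_N$ says that $(1-\beta)(1/\mu-1)N>\beta$. We can therefore choose $P$ so large that

$$\kappa\triangleq(1-\beta)X-\beta(1-\varrho)>0.$$

Let $V_k=A\varrho^k$, with $A\kappa>D/q$, and let $\ell_k=\sum_{i\ge k}\tau_i$. For $0\le p<N$ and $k\equiv p\pmod N$, define

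$$b^p_i=V_{k+N}\quad(k<i\le k+N),\qquad g^p_i=V_i-V_{k+N}\quad(k<i<k+N),$$

$$g^p_k=g^p_{k+1}-(V_k-V_{k+N})/\mu<0.$$

Each of $\ell$, $b^p$ and $g^p$ is multiplied by $q$ when its index increases by $P$, so each is admissible. Let $f^0$ be the maximum of the $N$ pieces

$$F_p(x)=x^0+\ell(x)+b^p(x)+\max\{0,g^p(x)\}.$$

Every piece equals $\ell_k+V_k$ at $x_k$. This gives (S2).

For (S1), note that $\ell(h_k)=-D$. If $k\not\equiv p$, then $b^p(h_k)=0$, $g^p(h_k)<0$, and the sets of the rule lie in $[0,1]$. If $k\equiv p$, then $G_\varepsilon\phi(g^p_k)\subset[0,\mu]$, $g^p(h_k)>0$ and $b^p(h_k)+\mu g^p(h_k)=0$. In both cases (S1) holds.

Finally, let $k\equiv p$ and $\theta\ge1/\beta$. The function $g^p$ is positive at $x_k+\theta\lambda_kh_k$. Since $\tau_k\le D\varrho^k/q$, we get

$$F_p(x_k+\theta\lambda_kh_k)-f^0(x_k)=V_k[(\theta-1)X-(1-\varrho)]-\theta\tau_k\ge\theta(\kappa V_k-\tau_k)>0.$$

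This gives (S3), and Lemma 2.1 applies. ∎

Regularity cannot be omitted from Theorem 2.1, even with $N=1$ and a fraction arbitrarily close to 1. Let $R>0$ and $S=\bigcup_{j\ge1}[-2^{-j}-4^{-j},-2^{-j}]$. Put $\phi(z)=z$ for $z\ge0$, and $\phi(z)=R\operatorname{meas}([z,0]\cap S)$ for $z<0$. Use the rule $\partial_\varepsilon\phi(z)$, intersected with $(-\infty,0]$ when $z<0$. Since $\partial\phi(0)=[-R,1]$, this rule covers $R/(R+1)$, with $y=-R$ at $0$. On the negative axis, $\phi$ is nonincreasing and $O(z^2)$. The calculation in Case 1, with $q<1-\beta$ and $A$ large, therefore shows that the model jams on $-\sqrt D\,x^1+\phi(Ax^1+x^2)$.

We now remove the bound on the number of pieces. Theorem 2.2 exhibits one bad rule for each fraction, whereas the next theorem decides the question for every rule. Let $\mathcal L$ be any collection of locally Lipschitz outer functions, each with a rule. A problem is *over $\mathcal L$* if each of its pieces is standard or uses a member of $\mathcal L$. For $\varepsilon\in E_+$ and $t>0$, put

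$$\Delta^\varepsilon_t\phi(z,w)\triangleq\frac{\phi(z+tw)-\phi(z)}t-\underline d_\varepsilon\phi(z,w).$$

For $c>0$ we have

$$\Delta^\varepsilon_t\phi(z,cw)=c\,\Delta^\varepsilon_{ct}\phi(z,w). \tag{2.10}$$

**Theorem 2.3:** Algorithm Model 2.1 is convergent on all problems over $\mathcal L$, in all dimensions, if and only if

$$\liminf_{t\searrow0}\ \max_s\ \Delta^\varepsilon_t\phi_s(z_s,w_s)\le0 \tag{2.11}$$

for every $\varepsilon\in E_+$ and every finite list of triples $(\phi_s,z_s,w_s)$ with $\phi_s\in\mathcal L$.

The difference quotients need not converge. The next fact lets us handle their oscillation with finitely many directions.

**Fact 2.2:** Let $M$ be Lipschitz on $[0,\bar t\,]$, with $t\le M(t)\le Kt$. There are a constant $C$ and a finite set $T_0\subset(0,C]^2$ such that, for each $\tau\in(0,\bar t/C]$, some $(A,B)\in T_0$ satisfies

$$M(A\tau)\le(B-1)\tau,\qquad M(A\theta\tau)\ge(B+2\theta)\tau\quad\text{for }\frac1\beta\le\theta\le\frac{\bar t}{C\tau}. \tag{2.12}$$

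**Proof:** We use the idea of Riesz's rising sun lemma. Put $A_0=10/(1-\beta)$ and $C=2K^2A_0+3$. Let $L_M\ge1$ be a Lipschitz constant of $M$, and let $t^*$ minimize $M(t)-t/2$ on $[A_0\tau,\bar t\,]$. Then $t^*/2\le M(t^*)-t^*/2\le KA_0\tau$.

Let $A$ be the least integer multiple of $1/L_M$ with $A\ge t^*/\tau$, and let $B=\lceil M(t^*)/\tau\rceil+2$. Both numbers are at most $C$, so only finitely many pairs occur. We have $M(A\tau)\le M(t^*)+\tau\le(B-1)\tau$. By minimality of $t^*$,

$$M(A\theta\tau)\ge M(t^*)+\tfrac12(A\theta\tau-t^*)\ge(B-3)\tau+\tfrac12A_0(\theta-1)\tau\ge(B-3+5\theta)\tau.$$

Since $\theta\ge1$, this proves (2.12). ∎

**Proof of Theorem 2.3:** a) *Sufficiency.* For a full rule, $\limsup_{t\searrow0}\Delta^\varepsilon_t\phi(z,w)\le0$. Hence (2.11) remains true when standard pieces are included in the list.

Suppose that the model jams at $\hat x$, so that $\lambda_i\to0$. Pass to a subsequence with $\varepsilon(x_i)=\varepsilon$ and $h_i\to h$. Let $a_s+\phi_s\circ g_s$ be the pieces active at $\hat x$, and put $z_s=g_s(\hat x)$ and $w_s=g_s'(\hat x)h$. By (2.2),

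$$\langle\nabla a_s(\hat x),h\rangle+\underline d_\varepsilon\phi_s(z_s,w_s)\le-\delta\varepsilon.$$

The left side of (2.10) is Lipschitz in $c\in[\beta,1]$, uniformly for small $t$. Apply (2.11) to the triples $(\phi_s,z_s,cw_s)$, with $c$ in a sufficiently fine finite subset of $[\beta,1]$. We obtain arbitrarily small $t$ such that

$$\Delta^\varepsilon_{t'}\phi_s(z_s,w_s)\le(1-\alpha)\delta\varepsilon/2\quad\text{for all }s\text{ and all }t'\in[\beta t,t].$$

Each such interval contains a power of $\beta$. Hence some power $t'$ of $\beta$ satisfies $f(\hat x+t'h)-f(\hat x)<-\alpha\delta\varepsilon t'$. By continuity, $\lambda_i\ge t'$ for all large $i$ in the subsequence. This contradicts $\lambda_i\to0$.

b) *Necessity.* Suppose that (2.11) fails for some $\varepsilon$ and some list. By (2.10), we may rescale the $w_s$ so that the lower limit exceeds 2. Put $\pi_s=\underline d_\varepsilon\phi_s(z_s,w_s)+1$ and

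$$M(t)=\max_s\,[\phi_s(z_s+tw_s)-\phi_s(z_s)-\pi_st].$$

Fact 2.2 applies to $M$ on some interval $[0,\bar t\,]$. Choose $L>0$ such that

$$\pi_s+d_\varepsilon\phi_s(z,-w_s)\le L\quad\text{for all }s\text{ and all }z\text{ near }z_s.$$

*The path.* We use (2.8) with $Pq\ge C(L+1)$. For large $j$, let $(A_j,B_j)\in T_0$ satisfy (2.12) with $\tau=Dq^j$. For the remaining $j\ge-1$, choose it arbitrarily in $T_0$. Put

$$\omega_j=\big((A_{j-1},B_{j-1}),(A_j,B_j),(A_{j+1},B_{j+1})\big)\in T\triangleq T_0^3.$$

*The linear functions.* Let $\ell_k=2\sum_{i\ge k}\tau_i$. For $k=jP+p$, define

$$u^p_{k+1}=A_j\tau_k,\qquad u^p_i=0\quad(k+2\le i\le k+P),$$

$$b^p_k=\ell_k-B_j\tau_k,\qquad b^p_{k+1}=b^p_k-\tau_k,\qquad b^p_i=b^p_{i+1}+\tau_i\quad(k+2\le i<k+P).$$

Thus $u^p$ leaves zero in step $k$ and returns in step $k+1$. In the return step, $b^p_{k+2}-b^p_{k+1}=-\tau_{k+1}-R_k$, where

$$R_k=\sum_{i=k}^{k+P-1}\tau_i-B_j\tau_k+qB_{j+1}\tau_k\ge(Pq-C)\tau_k\ge LA_j\tau_k. \tag{2.13}$$

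The symbol $\sigma_k$ determines $A_j$, and $\sigma_{k+1}$ determines $A_j$, $B_j$ and $B_{j+1}$. Hence $\ell$, $u^p$ and $b^p$ are admissible. Moreover, for all large $i$,

$$b^p_i+M(u^p_i)\le\ell_i. \tag{2.14}$$

For $i=k+1$, this is the first inequality in (2.12). For $k+2\le i\le k+P$, it follows by backward induction from $i=k+P$.

*The pieces.* By the definition of $\pi_s$, there are points $z_{sk}$, as close to $z_s$ as we wish, with $d_\varepsilon\phi_s(z_{sk},w_s)\le\pi_s$. Take smooth bump functions with disjoint supports, bounded together and not containing $0$, the $k$-th being equal to 1 near $x_k$. Multiply the $k$-th by $z_{sk}-z_s$ and sum. If $z_{sk}\to z_s$ fast enough, the sum $\chi_s$ is a compactly supported $C^\infty$ map that vanishes at $0$ together with all its derivatives. Near $x_k$ it is the constant $z_{sk}-z_s$.

With $\rho>0$ to be chosen, let $f^0$ be the maximum of $F_*(x)=x^0+\rho\|x\|^2+\ell(x)$ and the pieces

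$$F_{ps}(x)=x^0+\rho\|x\|^2+b^p(x)-\pi_su^p(x)+\phi_s\big(z_s+u^p(x)w_s+\chi_s(x)\big)-\phi_s(z_s). \tag{2.15}$$

The hypotheses of Lemma 2.1 at $0$ hold, since $\chi_s(0)=0$ and $\chi_s'(0)=0$. On the hyperplane $x^0=0$,

$$\max_sF_{ps}(x)=\rho\|x\|^2+b^p(x)+M(u^p(x))+o(\|x\|), \tag{2.16}$$

with a remainder that does not depend on $\rho$.

*Verification of (S1).* The quadratic term contributes nothing positive, because $\langle x_i,h_i\rangle\le0$. This settles $F_*$. For $F_{ps}$ and large $k=jP+p$, the choice of $z_{sk}$ and (2.13) give

$$\lambda_k\,d_\varepsilon F_{ps}(x_k,h_k)\le-\tau_k+A_j\tau_k\,[d_\varepsilon\phi_s(z_{sk},w_s)-\pi_s]\le-\tau_k,$$

$$\lambda_{k+1}\,d_\varepsilon F_{ps}(x_{k+1},h_{k+1})\le-\tau_{k+1}-R_k+LA_j\tau_k\le-\tau_{k+1}.$$

In every other step $i$, we have $u^p(h_i)=0$ and $b^p(h_i)=-D$.

*Verification of (S2).* By (2.14) and (2.16), $f^0(x_k)=\ell_k+o(\tau_k)$. Step $k$ therefore decreases $f^0$ by $2\tau_k+o(\tau_k)$.

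*Verification of (S3).* Let $k=jP+p$ be large, let $t=\theta\lambda_k$ with $\theta\ge1/\beta$, and put $x=x_k+th_k$. Then $\|x\|=O(t)$, uniformly in $k$. If $CDt\le\bar t$, then (2.12) gives

$$b^p(x)+M(u^p(x))=\ell_k-(B_j+\theta)\tau_k+M(A_j\theta\tau_k)\ge\ell_k+Dt.$$

By (2.16), there is a $t_1\in(0,1]$, independent of $k$ and $\rho$, such that $f^0(x)\ge\ell_k+Dt/2$ whenever $t\le t_1$. Now fix $\rho\ge6/t_1^2$. For large $k$, this lower bound exceeds $f^0(x_k)$. For $t_1\le t\le1$ and large $k$, we have $\|x\|^2\ge Dt_1^2/2$ and $\ell(x)\ge-2D$. Hence $F_*(x)\ge D>f^0(x_k)$.

Lemma 2.1 now yields a problem over $\mathcal L$ on which the model jams. ∎

**Corollary 2.1:** If the functions in $\mathcal L$ are directionally differentiable, the model is convergent on all problems over $\mathcal L$ if and only if $d\phi\le\underline d_\varepsilon\phi$ for all $\phi\in\mathcal L$ and $\varepsilon\in E_+$. If they are regular, this says that every rule is full, which in finite dimensions is property (iv). ∎

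Without directional differentiability, (2.11) cannot be replaced by a condition on one function at a time. Let $\phi(z)=|z|\sin\log\log(e+1/|z|)$, with $\phi(0)=0$, and use no enlargement: $G_\varepsilon\phi=\partial\phi$. This function is smooth away from $0$, and $\underline d_\varepsilon\phi(0,w)=-|w|$. Along a sequence $t\searrow0$ on which the sine equals $-1$, we have $\phi(tw)/t\to-|w|$ for every $w$. Hence $\{\phi\}$ satisfies (2.11), and similarly so does $\{-\phi\}$. The pair $\{\phi,-\phi\}$ does not, because at $z=0$, $w=1$ the maximum in (2.11) is at least 1.

We close this section with the two principal examples in [P2]. First, let $\phi(z)=\max_\Omega z$ on $C(\Omega)$, where $\Omega$ is a compact interval. The rule of [G2] corresponds to taking for $G_\varepsilon\phi(z)$ the probability measures on the closure of the set of local maximizers whose values are within $\varepsilon$ of $\phi(z)$. Proposition 2.3 of [P2] treats this rule under an assumption of finitely many critical points.

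**Proposition 2.2:** For this rule and any $\varepsilon\in E_+$, the inequality $d_0\phi(\hat z,\cdot)\le\underline d_\varepsilon\phi(\hat z,\cdot)$ holds if and only if the set of global maximizers of $\hat z$ contains no interval of positive length.

**Proof:** Recall that $d_0\phi(\hat z,w)$ is the maximum of $w$ over that set. If the set contains no interval, each of its points has arbitrarily short closed interval neighborhoods $J$ in $\Omega$ whose relative boundary contains no global maximizer. Every $z$ close enough to $\hat z$ attains its maximum over $J$ in the relative interior, at an $\varepsilon$-active local maximizer. The inequality follows from the continuity of $w$.

If the set contains an open interval, then $\hat z(\omega)+t\omega$, $t>0$, has no local maximizer there. For a nonzero $w\ge0$ supported in that interval, $\underline d_\varepsilon\phi(\hat z,w)=0<d_0\phi(\hat z,w)$. ∎

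Part a) of the proof of Theorem 2.3 uses (2.11) only at the points $g_s(\hat x)$. Consequently, with this rule, an accumulation point is stationary whenever no active profile $g_s(\hat x)$ has an interval of global maximizers. By part b), every profile with such an interval occurs at the limit of some jamming sequence.

Next, let $\phi(Q)$ be the largest eigenvalue of an $m\times m$ Hermitian matrix, $m\ge2$. Then $\partial\phi(Q)$ consists of the density matrices, that is, the positive semidefinite matrices of trace one, supported on the top eigenspace. Let $u_1,\dots,u_m$ be orthonormal eigenvectors in order of decreasing eigenvalue, and suppose that $k$ eigenvalues are within $\varepsilon$ of the largest. Define $G_\varepsilon\phi(Q)$ as the convex hull of $\partial\phi(Q)$ and the $2k^2-k$ matrices $vv^*$, where

$$v=u_i\quad(i\le k),\qquad\text{or}\qquad v=(u_i+cu_j)/\sqrt2\quad(i<j\le k,\ c^4=1). \tag{2.17}$$

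This is a nested rule, since each of its elements $Y$ is a density matrix with $\langle Y,Q\rangle\ge\phi(Q)-\varepsilon$. Wherever the largest eigenvalue is simple, the set is a polytope, so its direction finding problem is a finite quadratic program. The generators are those familiar from diagonally dominant matrices [B1].

**Proposition 2.3:** a) The rule (2.17) covers the fraction $1/(1+m^{3/2})$. Hence, if $\beta/(1-\beta)\ge Nm^{3/2}$, the model is convergent on every problem with at most $N$ such pieces whose other pieces are standard.

b) Consider any rule for $\phi$ whose sets, for some $\varepsilon\in E_+$, are convex hulls of a bounded number of density matrices wherever the largest eigenvalue is simple. Whatever the value of $\beta$, the model jams on some problem over this rule.

**Proof:** a) Let the largest eigenvalue of $\hat Q$ have multiplicity $r$, and let $Q\to\hat Q$. Eventually $k\ge r$. Along subsequences, $u_1,\dots,u_r$ converge to an orthonormal basis of the top eigenspace of $\hat Q$.

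In this basis, the convex hull of the limits of the $vv^*$ contains every Hermitian $X$ of trace one with

$$X_{ii}\ge\sum_{j\ne i}\big(|\operatorname{Re}X_{ij}|+|\operatorname{Im}X_{ij}|\big)\quad\text{for all }i.$$

To see this, match the off-diagonal entries using weights $2|\operatorname{Re}X_{ij}|$ and $2|\operatorname{Im}X_{ij}|$. The remainder is a nonnegative diagonal matrix.

Now let $X=\mu Y+(1-\mu)I/r$, with $Y$ a density matrix. Since $|Y_{ij}|^2\le Y_{ii}Y_{jj}$, the sum above is at most $\mu\sqrt{2(r-1)Y_{ii}(1-Y_{ii})}\le\mu\sqrt m$. For $\mu=1/(1+m^{3/2})$, this equals $(1-\mu)/m\le X_{ii}$. Thus (2.1) holds with $y=I/r$, and Theorem 2.1 applies.

b) Along a suitable sequence $Q\to0$, the sets converge to a polytope contained in $\partial\phi(0)$. Since $\partial\phi(0)$ is not a polytope, the rule is not full. Corollary 2.1 applies. ∎

## 3. Constrained Optimization

We now consider the problem

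$$\min\{f^0(x)\mid f^j(x)\le0,\ j\in I\}, \tag{3.1}$$

where $I$ is finite and each function is a maximum of pieces, with sets $G_\varepsilon f^j$ defined as in Section 2. Following [P2], put

$$\psi=\max_{j\in I}f^j,\qquad \psi_+=\max\{0,\psi\},\qquad I_\varepsilon(x)=\{j\in I\mid f^j(x)\ge\psi_+(x)-\varepsilon\}.$$

Let $-h_{\psi\varepsilon}(x)$ be the point of least norm in the convex hull of the sets $G_\varepsilon f^j(x)$, $j\in I_\varepsilon(x)$, or zero if there are none. Define $h_{f\varepsilon}(x)$ in the same way, with $j=0$ included. With $\gamma>0$ and $\Gamma=e^{-\gamma\psi_+}$, put

$$h_\varepsilon=\Gamma h_{f\varepsilon}+(1-\Gamma)h_{\psi\varepsilon},\qquad\theta_\varepsilon=\max\{\|\Gamma h_{f\varepsilon}\|^2,\ \|(1-\Gamma)h_{\psi\varepsilon}\|^2\},$$

$$\varepsilon(x)=\max\{\varepsilon\in E\mid\theta_\varepsilon(x)\ge\delta\varepsilon\}.$$

**Algorithm Model 3.1** [P2]. Proceed as in Algorithm Model 2.1, with these definitions of $h_\varepsilon$ and $\varepsilon(\cdot)$. If $\psi(x_i)>0$, use $\psi$ in place of $f$ in Step 2. Otherwise use $f^0$, and require also that $\psi(x_i+th_i)\le0$. ∎

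A point is now *stationary* if it is feasible and $h_{f0}(x)=0$. We keep the constraint qualification of [P2].

**Assumption 3.1:** $h_{\psi0}(x)\ne0$ whenever $\psi(x)\ge0$. ∎

**Lemma 3.1:** Let $f^0$ be as in Lemma 2.1. There are finitely many affine constraints, satisfying Assumption 3.1, such that $0$ is strictly feasible and Algorithm Model 3.1 jams at $0$.

**Proof:** For each $\sigma\in\Sigma$, take the two constraint functions

$$f^{\sigma,1}(x)=\sqrt D\,\langle v_\sigma-e_\sigma,x\rangle-\varepsilon,\qquad f^{\sigma,2}(x)=-\sqrt D\,\langle4Pv_\sigma+e_\sigma,x\rangle-\varepsilon/2.$$

If $f^j(x)\ge0$, then $\langle\nabla f^j,x\rangle\ge\varepsilon/2$. Hence Assumption 3.1 holds. The point $0$ is strictly feasible and $0\notin G_0f^0(0)$, so it is not stationary.

For large $k$, the point $x_k$ is feasible. By Fact 2.1, $I_\varepsilon(x_k)$ consists of $(\sigma_k,1)$ and all the indices $(\sigma,2)$. Each of the corresponding gradients has inner product at most $-D$ with $h_k$, and

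$$-h_k=\frac{4P}{4P+1}\nabla f^{\sigma_k,1}+\frac1{4P+1}\nabla f^{\sigma_k,2}.$$

By (S1), $h_\varepsilon(x_k)=h_k$. These two constraints remain in $I_{\varepsilon'}(x_k)$ for $\varepsilon'>\varepsilon$, so $\varepsilon(x_k)=\varepsilon$. By (S2) and (S3), the step size is $\lambda_k$. ∎

**Theorem 3.1:** Consider problems (3.1) that satisfy Assumption 3.1.

a) Suppose that the hypothesis of Theorem 2.1 holds for the pieces of $f^0$, and also for the pieces of all the constraints taken together. Then Algorithm Model 3.1 is convergent.

b) For $0<\mu<\mu_N$, the model jams on a problem with affine constraints whose cost is a maximum of $N$ convex, piecewise affine pieces with nested rules covering $\mu$.

c) The model is convergent on all problems over $\mathcal L$ if and only if the condition of Theorem 2.3 holds. If the condition fails, the model jams at a strictly feasible point of a problem with affine constraints. If, in addition, the functions in $\mathcal L$ are convex, the cost can be taken to be strongly convex.

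**Proof:** We first prove the convergence statements. At a nonstationary $\hat x$, Assumption 3.1 gives $\theta_0(\hat x)>0$. For $(\varepsilon,x)$ near $(0,\hat x)$ we have $I_\varepsilon(x)\subset I_0(\hat x)$. The separation argument of Proposition 2.1 therefore bounds $\varepsilon(x)$ away from zero near $\hat x$. Suppose that $\hat x$ is an accumulation point. Feasibility is never lost once it is attained, so there are two cases.

*Case 1:* All iterates are infeasible. The proof of Proposition 2.1, applied to $\psi$, gives $x_i\to\hat x$ and $\sum\lambda_i<\infty$. Let $F$ be a constraint piece with $F(\hat x)=\psi(\hat x)$. For large $i$, it enters both least norm problems. With $\varepsilon=\varepsilon(x_i)$ and all terms evaluated at $x_i$, we get

$$d_\varepsilon F(x_i,h_i)\le-\Gamma\|h_{f\varepsilon}\|^2-(1-\Gamma)\|h_{\psi\varepsilon}\|^2\le-\theta_\varepsilon\le-D_i.$$

This is (2.2). The proofs of Theorem 2.1 and of sufficiency in Theorem 2.3 now apply with $f=\psi$, and give a contradiction.

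*Case 2:* The iterates are eventually feasible. Applying the same argument to $f^0$, we again get $x_i\to\hat x$ and $\sum\lambda_i<\infty$. For large $i$, (2.2) holds for the pieces of $f^0$ active at $\hat x$, and for the constraint pieces with $F(\hat x)=0$.

For a), suppose that some constraint piece has $F(x_i+\lambda_ih_i/\beta)>0$ infinitely often. Then $F(\hat x)=0$, and (2.3) gives $s_i(F)\ge-o(1)$ along these indices. If its rule is full, this contradicts (2.5). Otherwise (2.6) gives $F(x_k)>0$ for large $k$, which contradicts feasibility. Hence the step $\lambda_i/\beta$ is eventually always rejected by the cost test, and the proof of Theorem 2.1 applies to $f^0$.

For c), add the constraint pieces with $F(\hat x)=0$ to the list in the sufficiency proof of Theorem 2.3. The power $t'$ found there can then be chosen to satisfy also $\psi(\hat x+t'h)<0$. The same contradiction follows.

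We turn to the counterexamples. For b) with $N=1$, add the constraint $f^1\equiv-2\varepsilon_0$ to the planar example of Theorem 2.2. For b) with $N\ge2$, and for c), apply Lemma 3.1 to the functions $f^0$ constructed in Theorems 2.2 and 2.3.

Finally, suppose that $\phi_s$ is convex, and let $g$ be the inner map in (2.15). On a ball containing the support of $\chi_s$ in its interior, both $g''$ and the sets $\partial\phi_s(g(x))$ are bounded. Hence there is a $\rho_0\ge0$ such that, for $x,x'$ in that ball and $y\in\partial\phi_s(g(x))$,

$$\phi_s(g(x'))\ge\phi_s(g(x))+\langle y,g'(x)(x'-x)\rangle-\rho_0\|x'-x\|^2.$$

Outside the support of $\chi_s$, the map $g$ is locally affine. Thus $\phi_s\circ g+\rho_0\|\cdot\|^2$ is locally convex everywhere, and so it is convex. The construction permits any $\rho\ge6/t_1^2$, and a sufficiently large $\rho$ makes $f^0$ strongly convex. ∎

## 4. Conclusion

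We have shown that, for regular outer functions, property (iv) is exactly what the algorithm models of Polak and Mayne require of a rule that may be used in arbitrarily many pieces. When at most $N$ pieces are deficient, it is enough to cover the fraction $\mu_N$ of the generalized gradient, and no smaller fraction is enough for all rules. For general locally Lipschitz outer functions and arbitrarily many pieces, the exact requirement is (2.11).

The counterexamples concern the worst case. They use particular starting points and, except when $N=1$, an auxiliary piece or linear constraints. We make no claim about jamming from typical starting points.

## 5. References

[A1] Asl, A., and Overton, M.L., "Analysis of the gradient method with an Armijo-Wolfe line search on a class of nonsmooth convex functions", arXiv:1711.08517.

[B1] Barker, G.P., and Carlson, D., "Cones of diagonally dominant matrices", Pacific J. Math., Vol. 57, 1975.

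[B2] Burke, J.V., "Descent methods for composite nondifferentiable optimization problems", Math. Programming, Vol. 33, 1985.

[C1] Clarke, F.H., *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[C2] Cullum, J., Donath, W.E., and Wolfe, P., "The minimization of certain nondifferentiable sums of eigenvalues of symmetric matrices", Math. Programming Study No. 3, 1975.

[G1] Goldstein, A.A., "Optimization of Lipschitz continuous functions", Math. Programming, Vol. 13, 1977.

[G2] Gonzaga, C., Polak, E., and Trahan, R., "An improved algorithm for optimization problems with functional inequality constraints", IEEE Trans. Automatic Control, Vol. AC-25, 1980.

[L1] Li, H., and Cui, Y., "Subgradient regularization: a descent-oriented subgradient method for nonsmooth optimization", arXiv:2505.07143, 2025.

[P1] Pang, J.-S., Han, S.-P., and Rangaraj, N., "Minimization of locally Lipschitzian functions", SIAM J. Optimization, Vol. 1, 1991.

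[P2] Polak, E., and Mayne, D.Q., "Algorithm models for nondifferentiable optimization", Electronics Research Laboratory, University of California, Berkeley, Memo No. UCB/ERL M82/34, 1982.

[P3] Polak, E., and Wardi, Y., "A nondifferentiable optimization algorithm for the design of control systems subject to singular value inequalities over a frequency range", Automatica, Vol. 18, 1982.

[P4] Poliquin, R., and Qi, L., "Iteration functions in some nonsmooth optimization algorithms", Math. of Oper. Research, Vol. 20, 1995.

[W1] Wolfe, P., "On the convergence of gradient methods under constraint", IBM J. Research and Development, Vol. 16, 1972.

[W2] Wolfe, P., "A method of conjugate subgradients for minimizing nondifferentiable functions", Math. Programming Study No. 3, 1975.
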